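# Multi-Domain Rank Minimization with Non-convex Penalties: Constant-Factor Global Guarantees by Reweighted Shrinkage

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-domain rank minimization splits several data matrices into one shared low-rank component and one low-rank component per domain. With non-convex singular value penalties, alternating shrinkage-thresholding is known to reach a critical point (Chen, 2018), but such a point can be arbitrarily worse than the optimum. We show that the global optimum can be approximated efficiently, with no assumption on the data. A reweighted shrinkage algorithm attains the factor $2e+\varepsilon$ for every choice of concave penalties, including Schatten-$p$, log-determinant, SCAD and MCP, and for any number of domains. For the rank penalty itself, the factor tends to $2$ at the rate $O(1/T)$. The constant $2$ is optimal: for rank, and for every other bounded concave penalty, any smaller factor is Unique-Games-hard. The same algorithm gives an oracle inequality for multi-domain matrix completion that needs no separation between shared and domain-specific subspaces.

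## 1 Introduction

Rank minimization is a basic tool in recommendation, image recovery and data integration. Since the rank is discontinuous and non-convex, it is usually replaced by a penalty on the singular values. The nuclear norm gives a convex problem (Recht et al., 2010) but over-penalizes large singular values. Truncated and reweighted nuclear norms reduce this bias (Hu et al., 2013; Zhong et al., 2015; Lu et al., 2016).

Data often come from several domains, such as ratings of books and of movies by the same users. Let $Y^d\in\mathbb R^{n\times m_d}$ for $d=1,\dots,D$, and let $Y=[Y^1,\dots,Y^D]\in\mathbb R^{n\times m}$. Chen (2018) fits a shared component $X^0\in\mathbb R^{n\times m}$ and domain-specific components $X^d\in\mathbb R^{n\times m_d}$, each with a non-convex penalty. We study this model with the squared loss:

$$
F(X)=\|\operatorname{res}(X)\|_F^2+\sum_{d=0}^D\sum_i\varphi_d\big(\sigma_i(X^d)\big),
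\qquad \operatorname{res}(X)=Y-X^0-[X^1,\dots,X^D]. \tag{1}
$$

Write $F_*=\inf F$. The rank penalty is $\varphi_d(\sigma)=\lambda_d\mathbf 1[\sigma>0]$.

Chen uses the Kurdyka–Łojasiewicz property to show that alternating shrinkage-thresholding converges to a critical point. This leaves the quality of the limit open. For instance, take $n=m_d=1$, $Y^d=2$, and rank penalties with $\lambda_d=1$. Then $X^0=0$, $X^d=Y^d$ is a local minimizer of value $D$, whereas $F_*=1$.

Existing global guarantees concern more restricted settings. The decomposition in (1) is the JIVE model of Lock et al. (2013), and optimal estimators of a shared subspace are known under planted models with signal-strength conditions (Agterberg, 2026; Song et al., 2026). When every domain is a single column, the model becomes PCA with outliers. There Bhaskara and Kumar (2018) give worst-case bicriteria algorithms, which in general lose a logarithmic factor in the rank. To our knowledge, no constant-factor guarantee for (1) has been published for any non-convex penalty.

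Our tool is operator scaling (Gurvits, 2004; Garg et al., 2016). Scaling methods are known to find subspaces that satisfy exact linear relations (Hardt and Moitra, 2013; Franks et al., 2023). Our basic iteration is a weighted form of the substochastic Sinkhorn iteration of Franks et al., with the global scale held fixed. We show that it certifies a lower bound on the noisy objective, much as a maximal edge packing does for vertex cover (Bar-Yehuda and Even, 1981).

This gives the factor $2+O(1/T)$ for the rank penalty (Theorem 1). Running the iteration jointly on weighted copies of the data gives our main algorithmic result, the factor $2e+\varepsilon$ for all concave penalties (Theorem 2). These two results concern fully observed data. For randomly missing entries we prove an oracle inequality (Theorem 3). Finally, we show that the factor $2$ cannot be improved unless Unique Games is easy (Theorem 4).

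## 2 Preliminaries – Theoretical Guarantee of the Rank Regularizer

We first define a covering problem and a lower bound for it. The algorithm and its guarantee follow. Throughout, $\|\cdot\|$ is the spectral norm, $C,C'$ are absolute constants, and $Y\ne0$.

**Definition 1 (covers).** Let the rows of a matrix $A$ be partitioned into blocks $i$ and its columns into blocks $j$, with prices $\mu_i,\mu_j>0$. Denote the row blocks by $A_i$ and the column blocks by $A^j$. A *cover* is a pair of block-diagonal orthogonal projectors $\Pi=\bigoplus_i\Pi_i$ and $Q=\bigoplus_jQ_j$. Put

$$
\operatorname{pr}(\Pi)=\sum_i\mu_i\operatorname{rank}\Pi_i,\qquad \operatorname{pr}(Q)=\sum_j\mu_j\operatorname{rank}Q_j,
$$

$$
\Phi(A)=\min_{\Pi,Q}\Big\{\operatorname{pr}(\Pi)+\operatorname{pr}(Q)+\|(I-\Pi)A(I-Q)\|_F^2\Big\}.
$$

A matrix $M$ is *row-bounded* if $\|M_i\|^2\le\mu_i$ for all $i$, and *column-bounded* if $\|M^j\|^2\le\mu_j$ for all $j$.

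The *domain partition* of $Y$ has one row block, of price $\mu_0$, and column blocks $Y^d$, of prices $\mu_d$. For this partition,

$$
\Phi(Y)=\min_X\Big\{\|\operatorname{res}(X)\|_F^2+\sum_{d=0}^D\mu_d\operatorname{rank}X^d\Big\}. \tag{2}
$$

Indeed, the column space of $X^0$ and the row spaces of $X^1,\dots,X^D$ define a cover of no larger cost. Conversely, a cover gives

$$
X^0=\Pi Y,\qquad X^d=(I-\Pi)Y^dQ_d. \tag{3}
$$

**Lemma 1 (lower bound).**

1. If $U,V$ are block-diagonal contractions, then $\Phi(UAV)\le\Phi(A)$.
2. If $M$ is row-bounded and $M'$ is column-bounded, then $\|M'\|_F\le\sqrt{\Phi(M')}+\|M-M'\|_F$.
3. $\sqrt{\Phi(A+B)}\le\sqrt{\Phi(A)}+\sqrt{\Phi(B)}$.

*Proof.* For part 1, take a cover $(\Pi,Q)$ and let $\Pi',Q'$ project onto the ranges of $U\Pi$ and $V^\top Q$. Prices do not increase, and

$$
(I-\Pi')UAV(I-Q')=(I-\Pi')U\,(I-\Pi)A(I-Q)\,V(I-Q').
$$

For part 2, every cover satisfies

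$$
\|M'\|_F^2=\|\Pi M'\|_F^2+\|(I-\Pi)M'Q\|_F^2+\|(I-\Pi)M'(I-Q)\|_F^2.
$$

The first term is at most $(\sqrt{\operatorname{pr}(\Pi)}+\|M-M'\|_F)^2$ and the second is at most $\operatorname{pr}(Q)$. Apply the triangle inequality in $\mathbb R^3$.

For part 3, take the sums of the subspaces in two optimal covers. Both the prices and the residual norms are subadditive. ∎

We therefore reweight $A$ by contractions until it is nearly bounded on both sides. For block-diagonal weights $0\prec P\preceq I$ and $0\prec W\preceq I$, define

$$
\Psi(P,W)=\operatorname{tr}(PAWA^\top)-\sum_i\mu_i\log\det P_i-\sum_j\mu_j\log\det W_j.
$$

Let $s_\mu(x)=\mu/\max\{\mu,x\}$ act on positive semidefinite matrices through their eigenvalues.

> **Algorithm 1: Alternating Reweighted Shrinkage**
>
> **Input:** a partitioned matrix $A$, its prices, and an iteration count $T$.
>
> **Initialize:** $P=I$, $W=I$.
>
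> **For** $t=1,\dots,T$:
>
> 1. Set $P_i\leftarrow s_{\mu_i}(A_iWA_i^\top)$ for every $i$.
> 2. Set $W_j\leftarrow s_{\mu_j}((A^j)^\top PA^j)$ for every $j$.
> 3. Record the decrease $\delta_t$ of $\Psi$ over these two steps.
>
> **Output:** the projectors $\Pi,Q$ onto the ranges of $I-P$ and $I-W$, taken after the iteration with the smallest $\delta_t$.

Each step minimizes $\Psi$ exactly over one of the two weights, as the next lemma shows.

**Lemma 2 (one block).** Let $B\succeq0$ and $f(W)=\operatorname{tr}(BW)-\mu\log\det W$. Put $W'=s_\mu(B)$ and $N=\mu I-W'^{1/2}BW'^{1/2}$. Then $N\succeq0$ and $NW'=N$. For $0\prec W\preceq I$ and $H=W'^{-1/2}WW'^{-1/2}$,

$$
f(W)-f(W')\ge\mu\|H^{1/2}-I\|_F^2+\operatorname{tr}N(I-W).
$$

In particular, $W'$ is the unique minimizer of $f$ on $0\prec W\preceq I$.

*Proof.* We have $N=(\mu I-B)_+$, which gives the first two claims. Substitution gives

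$$
f(W)-f(W')=\mu\operatorname{tr}(H-I-\log H)+\operatorname{tr}N(I-W).
$$

Now use $x-1-\log x\ge(\sqrt x-1)^2$. ∎

Consider one iteration, started from any admissible weights. Let $W$ be the old column weight, $(P,W')$ the new weights, $(\Pi,Q)$ their cover, and $\delta$ the decrease of $\Psi$. Define $H=\bigoplus_jH_j$ and $N_j$ as in Lemma 2, and put

$$
M'=P^{1/2}AW'^{1/2},\qquad M=M'H^{1/2},\qquad Z=(I-\Pi)A(I-Q).
$$

Lemma 2 gives

$$
\sum_j\Big(\mu_j\|H_j^{1/2}-I\|_F^2+\operatorname{tr}N_j(I-W_j)\Big)\le\delta. \tag{4}
$$

**Lemma 3 (one iteration).** The matrix $M$ is row-bounded, $M'$ is column-bounded, and $\|M-M'\|_F\le\sqrt\delta$. Moreover,

$$
\|\Pi M\|_F^2=\operatorname{pr}(\Pi),\qquad \|M'Q\|_F^2=\operatorname{pr}(Q),\qquad Z=(I-\Pi)M'(I-Q). \tag{5}
$$

Consequently $\|M'\|_F\le\sqrt{\Phi(A)}+\sqrt\delta$, and

$$
\|Z\|_F^2+\max\{\operatorname{pr}(\Pi),\operatorname{pr}(Q)\}\le\big(\sqrt{\Phi(A)}+2\sqrt\delta\big)^2. \tag{6}
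$$

*Proof.* The matrix $M_iM_i^\top$ equals $A_iWA_i^\top$ with its eigenvalues clipped at $\mu_i$, and $\Pi_i$ projects onto the clipped directions. The same holds for the column blocks of $M'$ and for $Q$. This proves boundedness and the first two identities in (5). The third holds because $P$ and $W'$ act as the identity on the kernels of $\Pi$ and $Q$.

Column-boundedness and (4) give $\|M-M'\|_F^2\le\delta$. Lemma 1 then bounds $\|M'\|_F$. Finally, (5) gives

$$
\operatorname{pr}(Q)+\|Z\|_F^2\le\|M'\|_F^2,\qquad
\operatorname{pr}(\Pi)+\|Z\|_F^2\le\|\Pi M+(I-\Pi)M'\|_F^2\le(\|M'\|_F+\sqrt\delta)^2.\quad ∎
$$

**Theorem 1.** Let $\Lambda=1+\log\max\{1,\|A\|_F^2/\mu_{\min}\}$ and $0<\varepsilon\le1$. If $T\ge C\Lambda(\Lambda+1/\varepsilon)$, then $\min_t\delta_t\le\varepsilon^2\Phi(A)$, and the output of Algorithm 1 satisfies

$$
\|Z\|_F^2+\tfrac12\operatorname{pr}(\Pi)+\tfrac12\operatorname{pr}(Q)\le(1+2\varepsilon)^2\Phi(A). \tag{7}
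$$

In particular, consider (1) with rank penalties. Run Algorithm 1 on the domain partition of $Y$ with $\mu_d=2\lambda_d$, and define $\widehat X$ by (3). For every $Y$ and every $T\ge C'\Lambda^2$,

$$
F(\widehat X)\le\Big(2+\frac{C'\Lambda}{T}\Big)F_*.
$$

The proof is in Appendix A.

**Remark.** (i) The iteration count involves no dimension, eigengap or Łojasiewicz exponent. The data enter only through the logarithm $\Lambda$.

(ii) We count eigendecompositions as exact operations. Polynomial precision is enough for Algorithm 1, because $s_\mu$ is $1/\mu$-Lipschitz in Frobenius norm. When forming the cover, an eigenvalue within relative error $\varepsilon$ of its threshold may be placed on either side. This changes (6) by a factor $1+O(\varepsilon)$.

## 3 Extending the Theoretical Guarantee to Concave Singular Value Regularizers

A general penalty charges for the size of a singular value as well as for its presence, so one cover no longer describes a solution. We treat the following class.

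**Assumption 1.** Each $\varphi_d:[0,\infty)\to[0,\infty)$ is non-decreasing and vanishes exactly at $0$, and $x\mapsto\varphi_d(\sqrt x)$ is concave.

Every nonzero, non-decreasing concave penalty with $\varphi_d(0)=0$ qualifies. The reweighted penalty $(\sigma+\varepsilon_0)^p$ of Chen (2018) qualifies after subtracting $\varepsilon_0^p$. Adding this constant back only improves an approximation ratio. Different domains may use different penalties.

As in half-quadratic regularization (Geman and Reynolds, 1992), we bound a penalty by a fixed charge plus a quadratic. Define

$$
\tau_d(c)=\min\Big\{1,\ \sup_{\sigma>0}\frac{(\varphi_d(\sigma)-c)_+}{\sigma^2}\Big\}.
$$

If $\tau_d(c)<1$, then $\varphi_d(\sigma)\le c+\tau_d(c)\sigma^2$ for all $\sigma$. We access the penalties only by evaluating the scalar functions $\varphi_d$ and $\tau_d$.

We also need the crude bound

$$
F_*\ge F_0:=(D+2)^{-2}\min\{\|Y\|^2,\varphi_0(\|Y\|),\dots,\varphi_D(\|Y\|)\}.
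$$

It holds because one of $X^0,\dots,X^D,\operatorname{res}(X)$ has spectral norm at least $\|Y\|/(D+2)$, and $\varphi_d(a\sigma)\ge a^2\varphi_d(\sigma)$ for $0\le a\le1$.

Fix $0<\varepsilon\le1$ and a shift $u\in[0,1)$. Set

$$
K=2+\Big\lceil\log\frac{2m\|Y\|_F^2}{\varepsilon F_0}\Big\rceil,\qquad c_k=e^{u+1-k}\|Y\|_F^2\quad(0\le k\le K).
$$

Let $\tau^d_0=0$, $\tau^d_k=\tau_d(c_k)$ for $1\le k\le K$, and $\tau^d_{K+1}=1$. For each $d$, the intervals $I^d_k=[\tau^d_k,\tau^d_{k+1})$ partition $[0,1)$. Let $k_d(\tau)$ be the index of the interval that contains $\tau$.

**Definition 2 (layered matrix).** The matrix $A(u)$ has row blocks $k=0,\dots,K$, of price $2c_k$, and column blocks $(d,l)$ with $1\le d\le D$ and $0\le l\le K$, of price $2c_l$. Its block in position $(k,(d,l))$ is

$$
|I^0_k\cap I^d_l|^{1/2}\,Y^d,
$$

where $|\cdot|$ denotes length.

Thus $\|A(u)\|_F=\|Y\|_F$, and the residual $Z$ of any cover of $A(u)$ satisfies

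$$
\|Z\|_F^2=\int_0^1\sum_{d=1}^D\big\|(I-\Pi_{k_0(\tau)})\,Y^d\,(I-Q_{d,k_d(\tau)})\big\|_F^2\,d\tau. \tag{8}
$$

> **Algorithm 2: Layered Reweighted Shrinkage**
>
> **Input:** $Y$, the penalties, and $\varepsilon$. Put $J=\lceil1/\varepsilon\rceil$.
>
> **For** $u=0,1/J,\dots,1-1/J$:
>
> 1. Run Algorithm 1 on $A(u)$ for $\lceil CK(K+1/\varepsilon)\rceil$ iterations.
> 2. Let $S_k=\sum_{k'\le k}\operatorname{range}\Pi_{k'}$ for $0\le k\le K$, with $S_{-1}=\{0\}$ and $S_{K+1}=\mathbb R^n$. Let $E^0_k$ project onto $S_k\cap S_{k-1}^\perp$. Define $E^d_l$ on $\mathbb R^{m_d}$ from the $Q_{d,l}$ in the same way.
> 3. Split $Y^d$ into the pieces $Y^d_{kl}=E^0_kY^dE^d_l$. Leave the piece with $k=l=K+1$ in the residual. Add every other piece to the $d$-th block of $X^0$ if $\tau^0_k\le\tau^d_l$, and to $X^d$ otherwise.
>
> **Output:** the best of the $J$ solutions.

The next two lemmas compare covers of the layered matrix with solutions of (1), one in each direction.

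**Lemma 4 (from covers to solutions).** The solution built in step 3 satisfies $F(X)\le\|Z\|_F^2+\frac12\operatorname{pr}(\Pi)+\frac12\operatorname{pr}(Q)$.

*Proof.* Since $2c_0>\|A(u)\|_F^2$, no eigenvalue is clipped in layer $0$, and so $\Pi_0=0$. If $k\le K$ and $\tau^0_k=1$, then row block $k$ is zero, and so $\Pi_k=0$. The same holds for the column blocks. Hence, whenever $k\le K$ and $E^d_k\ne0$,

$$
\tau^d_k<1\qquad\text{and}\qquad\varphi_d(\sigma)\le c_k+\tau^d_k\sigma^2\ \text{ for all }\sigma.
$$

In particular, $E^0_{K+1}X^0=0$ and $X^dE^d_{K+1}=0$ for $d\ge1$.

Choose an orthonormal basis $(b_i)$ of $\mathbb R^n$ adapted to the projectors $E^0_k$. Jensen's inequality for the concave function $\varphi_0(\sqrt{\cdot})$ gives

$$
\sum_i\varphi_0(\sigma_i(X^0))\le\sum_i\varphi_0(\|b_i^\top X^0\|)\le\sum_{k\le K}\Big(c_k\operatorname{rank}\Pi_k+\tau^0_k\|E^0_kX^0\|_F^2\Big).
$$

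The transposed bound holds for each $X^d$. The pieces are mutually orthogonal, so

$$
F(X)\le\tfrac12\operatorname{pr}(\Pi)+\tfrac12\operatorname{pr}(Q)+\sum_{d,k,l}\min\{\tau^0_k,\tau^d_l\}\,\|Y^d_{kl}\|_F^2.
$$

The last sum equals

$$
\int_0^1\sum_d\sum_{k>k_0(\tau)}\ \sum_{l>k_d(\tau)}\|Y^d_{kl}\|_F^2\,d\tau.
$$

It is at most (8), because $\sum_{k>k'}E^0_k\preceq I-\Pi_{k'}$ and $\sum_{l>l'}E^d_l\preceq I-Q_{d,l'}$. ∎

The converse averages over shifts of a geometric grid, a device used for example by Goemans and Kleinberg (1998).

**Lemma 5 (from solutions to covers).** The average of $\Phi(A(u))$ over the $J$ shifts is at most $(2e^{1+\varepsilon}+4\varepsilon)F_*$.

*Proof.* Take any $X$ with $F(X)\le F(0)=\|Y\|_F^2$. Its components have at most $2m$ nonzero singular values in total. Sums over $\sigma$ below run over all of them, with multiplicity.

For a nonzero singular value $\sigma$ of $X^d$, Assumption 1 provides $\alpha_\sigma,\beta_\sigma\ge0$ such that

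$$
\varphi_d(s)\le\alpha_\sigma+\beta_\sigma s^2\ \text{ for all }s\ge0,\qquad\text{with equality at }s=\sigma.
$$

We have $\alpha_\sigma\le F(X)\le c_1$. Let $k(\sigma)\ge1$ be the largest $k\le K$ with $c_k\ge\alpha_\sigma$. Then $\tau^d_{k(\sigma)}\le\beta_\sigma$.

Let $\Pi_k$ project onto the left singular vectors of $X^0$ with $k(\sigma)\le k$. Let $Q_{d,l}$ project onto the right singular vectors of $X^d$ with $k(\sigma)\le l$. In (8), the singular vector of $\sigma$ is uncovered only for $\tau<\tau^d_{k(\sigma)}\le\beta_\sigma$. Writing $Y$ as the sum of its shared, domain-specific and residual parts gives

$$
\|Z\|_F^2\le3\Big(\|\operatorname{res}(X)\|_F^2+\sum_\sigma\beta_\sigma\sigma^2\Big). \tag{9}
$$

The price paid for $\sigma$ is $2\sum_{k\ge k(\sigma)}c_k\le\frac{2e}{e-1}c_{k(\sigma)}$. Either $c_{k(\sigma)}=c_K\le\varepsilon F_0/(2m)$, or $c_{k(\sigma)}=\alpha_\sigma e^{v}$, where $v$ is the fractional part of $u+\log(\|Y\|_F^2/\alpha_\sigma)$. The average of $e^v$ over the shifts is at most

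$$
\frac1J\sum_{i=1}^Je^{i/J}\le e^{\varepsilon}(e-1).
$$

The average total price is therefore at most $2e^{1+\varepsilon}\sum_\sigma\alpha_\sigma+4\varepsilon F_*$. Add (9), use $3<2e$ and $\alpha_\sigma+\beta_\sigma\sigma^2=\varphi_d(\sigma)$, and take the infimum over $X$. ∎

**Theorem 2.** Suppose Assumption 1 holds. For every $Y$ and $0<\varepsilon\le1$, Algorithm 2 returns $\widehat X$ with

$$
F(\widehat X)\le(2e+C'\varepsilon)\,F_*.
$$

The algorithm is deterministic and uses $O(K^2/\varepsilon+K/\varepsilon^2)$ iterations. Each iteration computes $(K+1)(D+1)$ eigendecompositions, of order $n$ or $m_d$.

*Proof.* For $A(u)$ we have $\Lambda\le K$. By Theorem 1 and Lemma 4, the solution for shift $u$ has value at most $(1+2\varepsilon)^2\Phi(A(u))$. Now apply Lemma 5. ∎

**Remark.** The penalty in (1) does not depend on the index of the singular value. Some restriction of this kind is necessary, since with truncated nuclear norms no finite factor is achievable unless P = NP.

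To see this, take a graph on $[n]$ and create one domain $[\mathbf e_v,\mathbf e_w]$ for each edge $vw$. Penalize $X^0$ by $\sum_{i>r}\sigma_i$ and each $X^d$ by $\sigma_2$. The value $0$ is attained exactly when some subspace $S$ of dimension at most $r$ makes $\mathbf e_v,\mathbf e_w$ linearly dependent modulo $S$ for every edge. A vertex cover of size $r$ spans such a subspace. Conversely, given such an $S$, the coordinate vectors that form a basis modulo $S$ index an independent set of size at least $n-r$.

## 4 Solving the Matrix Completion Problem with Multiple Matrices

In recommendation most entries are missing. Let $Y^\star\in\mathbb R^{n\times m}$ be an arbitrary matrix of mean ratings, divided into domains as before, and put $m_0=m$.

**Assumption 2.** Each entry is observed with probability $p\ge\log(n+m)/n$. An observation of entry $(a,b)$ lies in $[-1,1]$ and has mean $Y^\star_{ab}$. All sampling decisions and observations are independent.

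Let $A$ hold the observations divided by $p$, with zeros elsewhere. The noise $A-Y^\star$ has a large Frobenius norm, so an approximation ratio alone says little about the estimation error. The certificate in Lemma 3, however, lets us measure the noise in spectral norm. This gives a multi-domain analogue of the oracle inequalities of Koltchinskii et al. (2011).

**Theorem 3.** Suppose Assumption 2 holds. Run Algorithm 1 on the domain partition of $A$ with $\mu_d=C(n+m_d)/p$ until $\delta_t\le1$, which takes polynomially many iterations. Put $\widehat Y=A-(I-\Pi)A(I-Q)$. With probability at least $1-1/(n+m)$,

$$
\|\widehat Y-Y^\star\|_F^2\le C'\Big(1+\min_X\Big\{\|Y^\star-X^0-[X^1,\dots,X^D]\|_F^2+\frac1p\sum_{d=0}^D(n+m_d)\operatorname{rank}X^d\Big\}\Big).
$$

The proof is in Appendix B. A shared factor costs $n+m$ in this bound, compared with $Dn+m$ when the domains are treated separately. The ranks need not be known, and the angles between the subspaces may be arbitrarily small.

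## 5 Computational Difficulties below the Factor Two

A Unique Games instance is a bi-regular bipartite graph $(U,V,\mathcal E)$ with a permutation $\pi_e$ of $[R]$ on each edge $e=(u,v)$. A labeling $\ell$ satisfies $e$ if $\pi_e(\ell(u))=\ell(v)$. The problem $\mathrm{UG}(\gamma,R)$ is to distinguish two cases: some labeling satisfies a fraction $1-\gamma$ of the edges, or no labeling satisfies more than a fraction $\gamma$.

The Unique Games Conjecture states that for every $\gamma>0$ this problem is NP-hard for some $R$ (Khot, 2002; Khot and Regev, 2008). A proof was announced by OpenAI (2026). Our reduction does not rely on that proof.

**Theorem 4.** Let $\varphi$ satisfy Assumption 1 and be bounded, normalized so that $\sup\varphi=1$. For every $\eta>0$ there is $\gamma>0$ such that, for every fixed $R$, $\mathrm{UG}(\gamma,R)$ reduces in deterministic polynomial time to approximating $F_*$ within the factor $2-\eta$. The instances have $\varphi_0=\lambda\varphi$ for some $\lambda\ge1$, $\varphi_1=\dots=\varphi_D=\varphi$, and a bounded number of columns per domain.

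The theorem covers the rank, capped $\ell_1$, SCAD and MCP penalties. Together with Theorem 1, it shows that under the conjecture **the approximation threshold of multi-domain rank minimization is exactly 2.**

The proof is in Appendix C. It depends on small nonzero residuals, because a subspace that approximately contains long vectors can also cover shorter vectors at no extra charge. We use this effect to link long-code tests of different biases on widely separated scales. A good labeling then pays once for all scales, while any other solution pays much more on both the shared and the domain-specific side.

## 6 Conclusion

We have shown that multi-domain rank minimization with arbitrary concave penalties can be solved within an absolute constant of the global optimum by reweighted shrinkage. For the rank penalty the algorithm approaches the factor $2$ at the rate $O(1/T)$, and improving this factor is Unique-Games-hard. For the whole class of concave penalties, the best factor lies between $2$ and $2e$ under the same conjecture. Its exact value, and its dependence on $p$ for Schatten-$p$ penalties, remain open.

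## Appendix A. Proof of Theorem 1

We bound the gap in $\Psi$ by its one-step decrease, following the pattern of the scalar Sinkhorn analysis of Dvurechensky et al. (2018). Assume $A\ne0$ and write $\Phi=\Phi(A)$. Every weight produced by an update has its eigenvalues in $[e^{1-\Lambda},1]$.

The sublevel sets of $\Psi$ are compact, so $\Psi$ has a minimizer $(\bar P,\bar W)$, with value $\Psi_*$. By Lemma 2 this minimizer is a fixed point of the iteration. Lemma 3 with $\delta=0$ gives

$$
\Psi_*\le\|M'\|_F^2+(\Lambda-1)\big(\operatorname{pr}(\Pi)+\operatorname{pr}(Q)\big)\le2\Lambda\Phi. \tag{10}
$$

**Lemma 6 (upper bound for the gap).** In the notation of Lemma 3, the gap $g=\Psi(P,W)-\Psi_*$ satisfies $g\le6\Lambda\delta+8\Lambda\sqrt{\delta\Phi}$.

*Proof.* Let $V=W'^{1/2}H^{1/2}$, so that $VV^\top=W$ and $M=P^{1/2}AV$. Define symmetric matrices $G=\bigoplus_iG_i$ and $B=\bigoplus_jB_j$ by

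$$
\bar P=P^{1/2}e^GP^{1/2},\qquad \bar W=Ve^BV^\top.
$$

Apply $e^{x+y}\ge1+x+y$ in eigenbases of $G$ and $B$. This gives

$$
\operatorname{tr}(\bar PA\bar WA^\top)=\operatorname{tr}(e^GMe^BM^\top)\ge\|M\|_F^2+\operatorname{tr}(GMM^\top)+\operatorname{tr}(BM^\top M).
$$

Therefore

$$
g\le\sum_i\operatorname{tr}\big[(\mu_iI-M_iM_i^\top)G_i\big]+\sum_j\operatorname{tr}\big[(\mu_jI-(M^j)^\top M^j)B_j\big]. \tag{11}
$$

For a row block, $N_i=\mu_iI-M_iM_i^\top$ satisfies $N_i\succeq0$ and $N_iP_i=N_i$. Since $G_i\preceq e^{G_i}-I$, its term in (11) is at most $\operatorname{tr}N_i(\bar P_i-I)\le0$.

For a column block,

$$
\mu_jI-(M^j)^\top M^j=H_j^{1/2}N_jH_j^{1/2}+\mu_j(I-H_j).
$$

Since $B_j\preceq e^{B_j}-I$, the first summand contributes at most $\operatorname{tr}N_j(\bar W_j-W_j)\le\operatorname{tr}N_j(I-W_j)$.

For the second summand, note that $e^{B_j}$ has the same eigenvalues as $W_j^{-1}\bar W_j$. In sorted order they lie between those of $\bar W_j$ and those of $W_j^{-1}$. Hence $\|B_j\|\le\Lambda-1$, and the nuclear norm of $B_j$ is at most $-\log\det W_j-\log\det\bar W_j$. It follows that

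$$
\sum_j\mu_j\|B_j\|_F^2\le\Lambda(g+2\Psi_*).
$$

Expand $H_j-I=2(H_j^{1/2}-I)+(H_j^{1/2}-I)^2$. Then (4), Cauchy–Schwarz and (10) give

$$
g\le\Lambda\delta+2\sqrt{\delta\Lambda(g+2\Psi_*)}\le3\Lambda\delta+\frac g2+4\Lambda\sqrt{\delta\Phi}.\quad ∎
$$

*Proof of Theorem 1.* Let $g_t$ be the gap after iteration $t$, divided by $\Phi$. Since $\Phi\ge\min\{\mu_{\min},\|A\|_F^2\}$, we have $g_0\le e^\Lambda$. The column step does not increase $\Psi$, so Lemma 6 gives

$$
g_{t-1}-g_t=\frac{\delta_t}{\Phi}\ge\min\Big\{\frac{g_t}{14\Lambda},\ \frac{g_t^2}{196\Lambda^2}\Big\}.
$$

Thus $g_t\in[x,2x)$ for at most $1+14\Lambda+196\Lambda^2/x$ indices $t$. Summing over $x=2^k\Lambda\varepsilon\le e^\Lambda$ with $k\ge0$ shows that $g_t<\Lambda\varepsilon$ after $O(\Lambda^2+\Lambda/\varepsilon)$ iterations. One of the next $\lceil\Lambda/\varepsilon\rceil$ iterations then has $\delta_t\le\varepsilon^2\Phi$, and (6) yields (7).

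For rank penalties, the left side of (7) is at least $F(\widehat X)$, and $\Phi(Y)\le2F_*$ by (2). Take $\varepsilon=2C\Lambda/T$. ∎

## Appendix B. Proof of Theorem 3

We use the following consequence of Bandeira and van Handel (2016, Corollary 3.12 and Remark 3.13). If an $n\times k$ matrix has independent centered entries, with variances at most $v$ and absolute values at most $b$, then its spectral norm exceeds $C_1\sqrt{v(n+k)}+x$ with probability at most $(n+k)\exp(-x^2/(C_1b^2))$. Here $C_1$ is an absolute constant.

Apply this to $E=A-Y^\star$ and to each of its $D\le m$ column blocks, with $v=1/p$ and $b=2/p$. Since $p\ge\log(n+m)/n$, for large enough $C$ the matrix $2E$ is both row-bounded and column-bounded with the stated probability. Assume this event, and put $\nu=\sqrt{\Phi(Y^\star)}$.

Let $E'=P^{1/2}EW'^{1/2}$ and $G=M'-E'=P^{1/2}Y^\star W'^{1/2}$. The matrix $\frac23G$ is column-bounded, and $\frac23(M-E')$ is row-bounded. Lemmas 1 and 3 give $\|G\|_F\le\frac32\nu+\sqrt\delta$. By (5),

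$$
\sqrt{\operatorname{pr}(\Pi)}=\|\Pi M\|_F\le\sqrt\delta+\|G\|_F+\tfrac12\sqrt{\operatorname{pr}(\Pi)},
$$

$$
\sqrt{\operatorname{pr}(Q)}=\|M'Q\|_F\le\|G\|_F+\tfrac12\sqrt{\operatorname{pr}(Q)}.
$$

The cover $(\Pi,Q)$ leaves no residual on $\widehat Y$. Hence $\sqrt{\Phi(\widehat Y)}\le\sqrt2\,(3\nu+4\sqrt\delta)$.

Next, $\widehat Y-Y^\star=E-(I-\Pi)M'(I-Q)$. Two thirds of this matrix is column-bounded, and it becomes row-bounded when $M'$ is replaced by $M$. Lemma 1 therefore gives

$$
\|\widehat Y-Y^\star\|_F\le\tfrac32\Big(\sqrt{\Phi(\widehat Y)}+\nu\Big)+\sqrt\delta\le10(\nu+\sqrt\delta).
$$

Square this, and use $\delta\le1$ and (2). The iteration count follows from Theorem 1 and $\Phi(A)\le n\mu_0$. ∎

## Appendix C. Proof of Theorem 4

Apart from the symbols of (1) and the notation for covers, notation in this appendix is local. Fix an integer $q\ge2$ and $0<\varepsilon<1$. We construct instances, with a constant $a$, such that

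$$
F_*\le(2+2\varepsilon)\,aD\ \text{ in the YES case},\qquad F_*\ge(1-\varepsilon)^4\frac{4q}{q+2}\,aD\ \text{ in the NO case}. \tag{12}
$$

Taking $q$ large and $\varepsilon$ small proves the theorem. The use of long codes and list decoding follows Khot and Regev (2008) and Dinur et al. (2009).

### C.1 Long codes on separated scales

Let $\mathcal T$ be the Markov operator on $[q]$ that averages the two involutions $x\mapsto q+1-x$ and $x\mapsto q+2-x\pmod q$. It is symmetric and supported on pairs with $x+y\le q+2$. The two involutions compose to a cyclic shift, and the second one fixes $1$. So $\mathcal T$ is irreducible and aperiodic, and its nontrivial eigenvalues have modulus less than $1$.

**Lemma 7** (consequence of Dinur et al., 2009, Theorem 3.1). There is $L=L(q,\varepsilon)\ge1$ with the following property. For every $R$, each $f:[q]^R\to[0,1]$ has a list $\mathcal L(f)\subseteq[R]$ of size at most $L$, compatible with permutations of the coordinates. If $\mathbb Ef\ge\varepsilon$, $\mathbb Eg\ge\varepsilon$ and $\langle f,\mathcal T^{\otimes R}g\rangle=0$, then $\mathcal L(f)\cap\mathcal L(g)\ne\emptyset$.

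The list consists of the coordinates with large low-degree influence. Set

$$
t=\lceil3qL/\varepsilon\rceil,\qquad H=\lceil6q^2/\varepsilon\rceil,\qquad \gamma=\frac{\varepsilon}{3q^2t^2L^2},
$$

and take an instance of $\mathrm{UG}(\gamma,R)$.

For a *level* $s\in[q]$, let $\bar s=q+1-s$ and $\Omega_s=[q]^R\times[q!/s]$. The last factor indexes copies. For $x\in\Omega_s$, write $x_\ell$ for the $\ell$-th coordinate of its first factor. Put

$$
\mathcal D_{s,\ell}=\operatorname{span}\{\mathbf e_x:x_\ell\le s\}\subseteq\mathbb R^{\Omega_s},\qquad a=q^{R-1}q!.
$$

Then $\dim\mathcal D_{s,\ell}=a$ at every level, while $|\Omega_s|=aq/s$. Identify $\bigoplus_s\mathbb R^{\Omega_s}$ with $\mathbb R^w$, where $w\le aq^2$, and let $\iota_s$ be the inclusion of level $s$. An *offset* is an integer $i$ with $1-q\le i\le H+q$.

**Lemma 8 (linked levels).** For every $0<\zeta\le1$ there are integer matrices $J_{i,s}:\mathbb R^{\Omega_s}\to\mathbb R^w$, numbers $N_\tau\ge1$, and $a$-dimensional subspaces $S_{i,\ell}\subseteq\mathbb R^w$ such that, for all offsets $i$, levels $s$ and labels $\ell$,

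$$
\iota_s^\top J_{i,s}=I,\qquad \|J_{i,s}\|\le N_{i+s},\qquad \operatorname{dist}(J_{i,s}z,S_{i,\ell})\le\frac{\zeta\|z\|}{N_{i+s}}\quad\text{for }z\in\mathcal D_{s,\ell}.
$$

*Proof.* Fix $s<q$. For each $\ell$, choose a bijection from $\{x\in\Omega_s:x_\ell\le s\}$ to $\{x\in\Omega_{s+1}:x_\ell\le s+1\}$ that changes only $x_\ell$ and the copy index. Extend it by zero to a linear map $B_\ell$. This map sends $\mathcal D_{s,\ell'}$ into $\mathcal D_{s+1,\ell'}$ for every $\ell'$, and does so bijectively for $\ell'=\ell$.

For each $\ell'$, the determinant of $\sum_\ell z_\ell B_\ell:\mathcal D_{s,\ell'}\to\mathcal D_{s+1,\ell'}$ is therefore a nonzero polynomial in $(z_\ell)$. So some integer combination $G_s$ is bijective on all $R$ of these subspaces. Let $b$ bound the norms of all the $G_s$ and of all their restricted inverses.

Set $N_{H+2q}=1$. For decreasing $\tau$, put

$$
K_\tau=\lceil2bN_{\tau+1}/\zeta\rceil,\qquad N_\tau=1+bK_\tau N_{\tau+1}.
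$$

Define

$$
J_{i,q}=\iota_q,\qquad J_{i,s}=\iota_s+K_{i+s}J_{i,s+1}G_s,\qquad S_{i,\ell}=J_{i,1}\mathcal D_{1,\ell}.
$$

The range of $J_{i,s+1}$ lies in the levels above $s$, which gives the first claim. The second follows by downward induction on $s$.

The third claim is trivial for $s=1$. Suppose it holds at level $s$. Write a unit vector $z\in\mathcal D_{s+1,\ell}$ as $G_sz'$, with $z'\in\mathcal D_{s,\ell}$ and $\|z'\|\le b$. Then

$$
J_{i,s+1}z=(J_{i,s}z'-\iota_sz')/K_{i+s},
$$

and the distance of this vector from $S_{i,\ell}$ is at most $2b/K_{i+s}\le\zeta/N_{i+s+1}$. ∎

### C.2 The instance

Choose the following constants in order:

1. $\sigma_0\ge1$ with $\varphi(\sigma_0)\ge1-\varepsilon$.
2. An integer $\Gamma>0$ with $\Gamma^2\ge12w\sigma_0^2/\varepsilon$.
3. $\zeta=\sqrt\varepsilon/(\Gamma tqw^2)$, the objects of Lemma 8 for this $\zeta$, and $N=\max_\tau N_\tau$.
4. A perfect square $h\ge32wN^2/\varepsilon^2$.

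The space $\mathbb R^n$ is an orthogonal sum of *clouds*. There is one cloud $(v,i)$, a copy of $\mathbb R^w\otimes\mathbb R^h$, for each $v\in V$ and each offset $i$. For $x\in\Omega_s$, let $B_{v,i,s,x}:\mathbb R^h\to\mathbb R^n$ send $\xi$ to the vector $J_{i,s}\mathbf e_x\otimes\xi$ in cloud $(v,i)$.

For $x\in\Omega_s$, $y\in\Omega_{\bar s}$ and an edge $e$, write $x\sim_ey$ if $x_{\pi_e(\ell)}+y_\ell\le q+2$ for all $\ell$.

A *type* consists of a vertex $u\in U$, a sequence of $t$ edges $e_k=(u,v_k)$ with repetitions allowed, and an index $j\in[H]$. Put $i(j,s)=j+\bar s-s$. For each type and each choice of sign vectors $\xi_{s,k,x,y}\in\{\pm1\}^h$, create the domain

$$
Y^d=\frac{\Gamma}{\sqrt h}\sum_{s=1}^q\sum_{k=1}^t\ \sum_{\substack{x\in\Omega_s,\ y\in\Omega_{\bar s}\\ x\sim_{e_k}y}}\big(B_{v_k,i(j,s),s,x}\,\xi_{s,k,x,y}\big)\big(J_{j,\bar s}\mathbf e_y\big)^\top\ \in\mathbb R^{n\times w}. \tag{13}
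$$

Every type has the same constant number of sign choices, so the instance is rational and has polynomial size. Finally, set

$$
\lambda=\frac{D}{h|V|(H+2q)}.
$$

We have $\lambda\ge1$, because $D\ge|V|H2^h$ and $H\ge2q$.

### C.3 The YES case

Let $\ell$ satisfy a fraction $1-\gamma$ of the edges. Let $\Pi$ project onto $\bigoplus_{v,i}S_{i,\ell(v)}\otimes\mathbb R^h$, so that $\lambda\operatorname{rank}\Pi=aD$.

If all $t$ edges of domain $d$ are satisfied, let $Q_d$ project onto $S_{j,\ell(u)}$. In each term of (13), either $x_{\ell(v_k)}\le s$ or $y_{\ell(u)}\le\bar s$, since otherwise these two coordinates would sum to at least $q+3$. The two factors of the term have the same scale index $\tau=i(j,s)+s=j+\bar s$.

Now multiply the term by $I-\Pi$ on the left and $I-Q_d$ on the right. By Lemma 8, after dividing $\xi$ by $\sqrt h$, one factor has norm at most $\zeta/N_\tau$ and the other at most $N_\tau$. There are at most $tqw^2$ terms, so

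$$
\|(I-\Pi)Y^d(I-Q_d)\|_F^2\le(\Gamma\zeta tqw^2)^2=\varepsilon.
$$

For the remaining domains, which form a fraction at most $t\gamma$, take $Q_d=I$. Since $\varphi\le1$, the solution (3) has value at most

$$
aD+(a+\varepsilon)D+t\gamma wD\le(2+2\varepsilon)aD.
$$

### C.4 The NO case

Fix any $X$. Let $\Pi$ project onto the left singular vectors of $X^0$ with singular values at least $\sigma_0$. Define $Q_d$ in the same way from the right singular vectors of $X^d$. Assumption 1 gives $\varphi(\sigma)\ge(1-\varepsilon)\min\{1,\sigma^2/\sigma_0^2\}$. Splitting $Y$ into three parts as in (9), and using $\lambda\ge1$, we obtain

$$
\frac{F(X)}{1-\varepsilon}\ge\lambda\operatorname{rank}\Pi+\sum_d\Big(\operatorname{rank}Q_d+\frac{\|(I-\Pi)Y^d(I-Q_d)\|_F^2}{3\sigma_0^2}\Big)\ge\lambda\operatorname{rank}\Pi+\sum_dr_d. \tag{14}
$$

Here $r_d$ is the number of singular values of $(I-\Pi)Y^d$ that are at least $\sqrt3\,\sigma_0$. The second inequality follows from the Eckart–Young theorem.

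We use the following terms.

- A point $(v,i,s,x)$ is *covered* if $\|(I-\Pi)B_{v,i,s,x}\|_F^2\le\varepsilon h$.
- A cloud is *$s$-full* if more than a fraction $1-\varepsilon$ of its points at level $s$ are covered.
- For a given type, $y\in\Omega_{\bar s}$ is *exposed* if $x\sim_{e_k}y$ for some uncovered point $(v_k,i(j,s),s,x)$.
- A type is *$\bar s$-full* if more than a fraction $1-\varepsilon$ of $\Omega_{\bar s}$ is exposed.

Let $\kappa$ be the least level at which a uniformly random cloud is full. Let $\kappa'$ be the same for a uniformly random type. Either is $\infty$ if there is no such level.

**Lemma 9 (cost of full levels).** We have $\lambda\operatorname{rank}\Pi\ge(1-\varepsilon)^2aD\,\mathbb E[q/\kappa]$ and $\sum_dr_d\ge(1-\varepsilon)^2aD\,\mathbb E[q/\kappa']$.

*Proof.* In an $s$-full cloud, concatenate the maps $B_{v,i,s,x}$ of the covered points at level $s$ into a matrix $B$. Since $\iota_s^\top J_{i,s}=I$, we have $B^\top B\succeq I$. The projector $\Pi_B$ onto the range of $B$ therefore satisfies $\Pi_B\preceq BB^\top$. Hence

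$$
\operatorname{tr}(\Pi\,\Pi_B)\ge\operatorname{rank}B-\|(I-\Pi)B\|_F^2\ge(1-\varepsilon)^2haq/s.
$$

Use the least full level of each cloud. The clouds are orthogonal, so these traces sum to at most $\operatorname{rank}\Pi$. This proves the first bound.

Now fix an $\bar s$-full type and choose its signs at random. Let $G$ consist of the exposed columns of $(I-\Pi)Y^d\iota_{\bar s}$. For an exposed $y$, pick an uncovered point that witnesses this, and let $\xi=\xi_{s,k,x,y}$ be the corresponding sign vector. Condition on all other signs. Since $J_{j,\bar s}^\top\iota_{\bar s}=I$, the vector $\xi$ affects only column $y$ of $G$.

The distance of that column from the span of the others is $\Gamma h^{-1/2}\|B\xi+z\|$. Here $z$ is fixed, and $B$ is $(I-\Pi)B_{v_k,i(j,s),s,x}$ followed by the projection off a fixed subspace of dimension less than $w$. Thus

$$
\|B\|\le N,\qquad \|B\|_F^2\ge\varepsilon h-wN^2\ge\varepsilon h/2.
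$$

The variable $\|B\xi+z\|^2$ has mean $\rho=\|B\|_F^2+\|z\|^2$. Its variance is at most

$$
2\|B^\top B\|_F^2+4\|B^\top z\|^2\le4N^2\rho.
$$

By Chebyshev's inequality, it is less than $\varepsilon h/4$ with probability at most $32N^2/(\varepsilon h)\le\varepsilon/w$.

With probability at least $1-\varepsilon$, every column of $G$ is therefore at squared distance at least $\Gamma^2\varepsilon/4$ from the span of the others. The reciprocals of these squared distances sum to $\operatorname{tr}(G^\top G)^{-1}$. Hence

$$
\sigma_{\min}(G)^2\ge\frac{\Gamma^2\varepsilon}{4w}\ge3\sigma_0^2,
$$

and so $r_d\ge(1-\varepsilon)aq/\bar s$. Averaging over signs and types, at the least full level of each type, proves the second bound. ∎

**Lemma 10 (one side is full).** In the NO case, $\Pr[\kappa\le s]+\Pr[\kappa'\le\bar s]\ge1-\varepsilon/q$ for every level $s$.

*Proof.* Fix $s$ and $j$, and put $i=i(j,s)$. For $x\in[q]^R$, let $f_v(x)$ be the fraction of copies of $x$ that are uncovered at level $s$ of cloud $(v,i)$. For a type with index $j$, put $\mathcal L_k=\pi_{e_k}^{-1}\mathcal L(f_{v_k})$.

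For $k\ne k'$, the lists $\mathcal L_k$ and $\mathcal L_{k'}$ of a random type meet with probability at most $L^2\gamma$. To see this, label each $v$ by a random element of its list. Independently, label each $u$ by pulling back a random list element along a random edge. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $L^{-2}$ times the meeting probability, and it is at most $\gamma$. So the $t$ lists are pairwise disjoint except with probability $t^2L^2\gamma$.

Consider a type with disjoint lists that is not $\bar s$-full. Exposure does not depend on the copy index, so the indicator $g$ of the unexposed points is a function on $[q]^R$, with $\mathbb Eg\ge\varepsilon$. Let $\tilde f_k$ be $f_{v_k}$ with its coordinates pulled back by $\pi_{e_k}$. Since $\mathcal T$ is supported on pairs with sum at most $q+2$, we have $\langle\tilde f_k,\mathcal T^{\otimes R}g\rangle=0$.

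If cloud $(v_k,i)$ is not $s$-full, then $\mathbb E\tilde f_k\ge\varepsilon$, and Lemma 7 shows that $\mathcal L_k$ meets $\mathcal L(g)$. By disjointness, this happens for at most $L$ indices $k$.

Thus, for a random type and a random $k$, the type is $\bar s$-full or the cloud $(v_k,i(j,s))$ is $s$-full, except with probability $L/t+t^2L^2\gamma$. By bi-regularity, when $j$ is also random this cloud is uniform on a fraction $H/(H+2q)$ of all clouds. Hence

$$
\Pr[\kappa\le s]+\Pr[\kappa'\le\bar s]\ge1-\frac Lt-t^2L^2\gamma-\frac{2q}H\ge1-\frac\varepsilon q.\quad ∎
$$

*Proof of Theorem 4.* Realize $\kappa$ as a non-decreasing function, and $\kappa'$ as a non-increasing function, of one uniform variable on $[0,1]$. By Lemma 10 and a union bound, with probability at least $1-\varepsilon$ every level $s$ satisfies $\kappa\le s$ or $\kappa'\le q+1-s$. We work on this event.

If $\kappa=1$ or $\kappa'=1$, then $q/\kappa+q/\kappa'\ge q\ge4q/(q+2)$. Otherwise, the level $s=q$ gives $\kappa\le q$, and the level $s=\kappa-1$ gives $\kappa+\kappa'\le q+2$. Then

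$$
\frac q\kappa+\frac q{\kappa'}\ge\frac{4q}{\kappa+\kappa'}\ge\frac{4q}{q+2}.
$$

Therefore $\mathbb E[q/\kappa]+\mathbb E[q/\kappa']\ge(1-\varepsilon)\,4q/(q+2)$. Combining this with (14) and Lemma 9 proves the NO case of (12). The YES case was proved in C.3. ∎
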